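\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ex}{\epsilon_x}
\newcommand{\ey}{\epsilon_y}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{An Optimal Bregman Distance for Bilevel Optimization:\\ Tight Condition-Number Complexity of KKT Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman distances have been proposed as a way to reduce the dependence of nonconvex-strongly-convex bilevel optimization on the inner condition number $\kappa$. We determine how much they can give. We measure accuracy by the two KKT residuals $(\ex,\ey)$ at the exact inner solution, a criterion that does not depend on the mirror function. We propose a mirror descent method (BiO-ReD) whose distance charges a step for the inner response that it causes. With any convex nonsmooth regularizer, it brings both residuals below $\epsilon$ using $\tilde O(\kappa^2\epsilon^{-2})$ oracle calls, where the best bound for hypergradient methods is $\tilde O(\kappa^{7/2}\epsilon^{-2})$. It evaluates only $O(\epsilon^{-2})$ outer gradients, independently of $\kappa$. More generally, for $\ex/\kappa\le\ey\le\ex$ we prove that the deterministic complexity is
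$\tilde\Theta(\kappa^2\ex^{-1/2}\ey^{-3/2})$.
The same method is also optimal in outer gradients and, up to a logarithm, in Jacobian-vector products. As a consequence, a small hypergradient costs $\tilde\Theta(\kappa^2S^{3/2}\epsilon^{-2})$ calls, where $S\le\kappa$ measures conditioning at nearly stationary points only.
\end{abstract}

\section{Introduction}
Hyperparameter optimization, data cleaning and meta learning all choose a variable $x$ by judging a model $y^*(x)$ trained with it. We study the nonconvex-strongly-convex form of this problem:
\begin{align}
\min_{x\in\R^{d_1}}\ &\Phi(x)=f(x,y^*(x))+h(x), &&\mbox{(Outer)}\label{eq:P}\\
\mbox{s.t. }\ &y^*(x)=\arg\min_{y\in\R^{d_2}}g(x,y). &&\mbox{(Inner)}\nonumber
\end{align}
Here $f$ is smooth, $g$ is smooth and strongly convex in $y$ with condition number $\kappa$, and $h$ is convex and possibly nonsmooth. A constraint $x\in\X$ is included in $h$. We write $F(x)=f(x,y^*(x))$. Throughout, $\epsilon$ bounds a norm and not its square.

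The smoothness constant $L_F$ of $F$ is $O(\kappa^3)$, so hypergradient descent takes $O(\kappa^3\epsilon^{-2})$ steps. With accelerated inner solvers the total cost is $\tilde O(\kappa^{7/2}\epsilon^{-2})$ \cite{ji,cmz,cjz}. Huang, Li, Gao and Huang \cite{huang} proposed to lower these powers of $\kappa$ by mirror descent with a time-varying, $\rho$-strongly convex mirror function $\psi_t$. They reported $O(\kappa^2\epsilon^{-2})$ outer gradients and $\tilde O(\kappa^3\epsilon^{-2})$ inner oracle calls. However, their analysis treats all mirror functions alike, and their convergence metric depends on $\psi_t$. The leading term of their bound is proportional to $L_F/\rho^2$, while for $\psi_t=\frac\rho2\|x\|^2$ and $h=0$ the metric is $\|\nabla F\|^2/\rho^2$. Increasing $\rho$ therefore only changes the unit. This leaves their underlying question open: \emph{does some Bregman distance reduce the dependence on $\kappa$ under a fixed criterion, and by how much?}

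We answer it for the KKT conditions of \eqref{eq:P}, viewed as a problem with the constraint $\nabla_yg=0$. A point $x$ is \emph{$(\ex,\ey)$-stationary} if, at $(x,y^*(x))$, some multiplier $v$ satisfies
\begin{equation}\label{eq:kkt}
\dist\big(0,\ \nabla_xf-\nabla^2_{xy}g\,v+\partial h(x)\big)\le\ex,\qquad \|\nabla_yf-\nabla^2_{yy}g\,v\|\le\ey .
\end{equation}
This is a backward error: $x$ is \emph{exactly} stationary after $f$ is tilted by a linear function whose two blocks have norms at most $\ex$ and $\ey$. The case $\ex=\ey$ is the usual KKT criterion with exact feasibility. The case $\ey=\ex/\kappa$ is the stronger hypergradient criterion, up to a factor of two.

\begin{table}[t]
\centering
\caption{Deterministic complexities for unit initial gap, up to logarithms. $Gc(f)$ and $Gc(g)$ count gradients, and $JV$ and $HV$ count Jacobian-vector and Hessian-vector products. The lower bound of \cite{cjz} is for $h=0$, quadratic $g$ and no bound on $\nabla_yf$. Ours uses a box constraint.}\label{tab:1}
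\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c|c|c}
\hline
\textbf{Result}&\textbf{Criterion}&$Gc(f)$&$Gc(g)$&$JV$&\textbf{Total, with} $HV$&\textbf{Nonsmooth}\\\hline
AID-BiO \cite{ji}&hypergradient&$\kappa^3\epsilon^{-2}$&$\kappa^4\epsilon^{-2}$&$\kappa^3\epsilon^{-2}$&$\kappa^4\epsilon^{-2}$&\\
Accelerated \cite{cmz,cjz}&hypergradient&&&&$\kappa^{7/2}\epsilon^{-2}$&\\
Lower bound \cite{cjz}&hypergradient&&&&$\kappa^{5/2}\epsilon^{-2}$&\\\hline
BiO-ReD&hypergradient&$\kappa^2\epsilon^{-2}$&$\kappa^3\epsilon^{-2}$&$\kappa^3\epsilon^{-2}$&$\kappa^{7/2}\epsilon^{-2}$&$\surd$\\
BiO-ReD&$(\epsilon,\epsilon)$&$\epsilon^{-2}$&$\kappa\epsilon^{-2}$&$\kappa^2\epsilon^{-2}$&$\kappa^2\epsilon^{-2}$&$\surd$\\
BiO-ReD (Theorem \ref{th:up})&$(\ex,\ey)$&$\ey^{-2}$&$\kappa\ey^{-2}$&$\kappa^2\ex^{-1}\ey^{-1}$&$\kappa^2\ex^{-1/2}\ey^{-3/2}$&$\surd$\\
Lower bound (Theorem \ref{th:low})&$(\ex,\ey)$&$\ey^{-2}$&&$\kappa^2\ex^{-1}\ey^{-1}$&$\kappa^2\ex^{-1/2}\ey^{-3/2}$&$\surd$\\\hline
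\end{tabular}}
\end{table}

Our contributions are the following (see Table \ref{tab:1}).
\begin{itemize}
\item[(i)] We propose BiO-ReD, which uses the mirror function $\psi_t(x)=\frac12\|x\|^2+\frac{\theta^2}2\|J_tx\|^2$. Here $J_t$ approximates $\nabla y^*(x_t)$ and $\theta=\ey/\ex$. For KKT points it lowers the exponent of $\kappa$ from $7/2$ to $2$, including the cost of computing the Bregman steps. It removes $\kappa$ from the number of outer gradients.
\item[(ii)] We prove matching lower bounds for outer gradients, Jacobian-vector products and total cost, on the whole range $\ex/\kappa\le\ey\le\ex$. They hold for all deterministic dimension-free algorithms, so no other choice of mirror function improves these exponents.
\item[(iii)] We show that the cost of a small hypergradient splits into a factor $\kappa^2$ for the search and a factor $S^{3/2}$ for the conditioning of the solutions. The exponent $7/2$ is needed only when the nearly stationary points are themselves as ill-conditioned as possible.
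\end{itemize}
\textbf{Note that} our lower bounds use a compact constraint set, as in the problem class of \cite{huang}. We do not claim them for $h=0$ or for arbitrary randomized algorithms. All our results use exact inner oracles.

\section{Related Works}
We review bilevel methods first, and then the geometric ideas and lower-bound techniques on which we build.

\subsection{Bilevel Optimization Methods}
Nonasymptotic bounds for \eqref{eq:P} with $h=0$ were given in \cite{gw} and sharpened in \cite{ji,cmz}. Chen, Ji and Zhang \cite{cjz} give the upper bound $\tilde O(\kappa^{7/2}\epsilon^{-2})$ and the lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$. Finite-sum and stochastic counterparts appear in \cite{zn,py}. All of these use the hypergradient norm. Residuals of the form \eqref{eq:kkt} were used as a bilevel criterion by Xiao, Lu and Chen \cite{galet}, and Hu et al.\ \cite{hxlt} treated $\{\nabla_yg=0\}$ as a manifold. Among $\epsilon^{-2}$ bounds for \eqref{eq:kkt} that are explicit in $\kappa$, the best that we know is the one inherited from hypergradient methods.

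\subsection{Bregman and Constrained Methods}
Bregman steps for bilevel problems were studied in \cite{huang} and, online, in \cite{bohne}. In the joint space $(x,y)$, our iteration is a tangent step followed by a correction. This scheme goes back to Rosen \cite{rosen} and is related to prox-linear methods, whose general first-order complexity is $\tilde O(\epsilon^{-3})$ \cite{dp}. For \emph{affine} constraints, Liu, Lin and Xu \cite{llx} obtained nearly matching bounds that are linear in the condition number of the constraints. Chebyshev preconditioning of constraints comes from \cite{scaman,salim}. We apply it to the inner Hessian alone, at a shift set by the two tolerances.

\subsection{Lower Bounds}
We use the zero-chain and rotation arguments of Carmon et al.\ \cite{carmon}. Inserting inner chains into a nonconvex chain follows \cite{li,cjz}, and slowing a chain by a consensus path follows \cite{sun,llx}. That constraints restore the $\epsilon^{-2}$ barrier for highly smooth objectives was shown in \cite{barrier}. The new point in our construction is that three sources of difficulty can be made to multiply while $\nabla_yf$ stays bounded.

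\section{Preliminaries}
\subsection{Notations}
We use $\|\cdot\|$ for Euclidean and operator norms. Joint vectors are written $z=(x,y)$ or $d=(d_x,d_y)$. Put
\[
G=\nabla_yg,\qquad H=\nabla^2_{yy}g,\qquad B=(\nabla^2_{xy}g)^T,\qquad A=[B,\ H],
\]
so that $A$ is the Jacobian of $G$. The Jacobian of $y^*$ is $J(x)=-H^{-1}B$, and $\nabla F=\nabla_xf+J^T\nabla_yf$, both evaluated at $(x,y^*(x))$. We write $\partial\Phi=\nabla F+\partial h$.

$Gc(f)$ and $Gc(g)$ count evaluations of $\nabla f$ and $\nabla_yg$. $HV$ counts products with $H$. $JV$ counts products with $B$ or $B^T$, together with any evaluations of $\nabla_xg$. The function $h$ is accessed through its Euclidean proximal map. The notation $\tilde O$ hides logarithms.

\subsection{Assumptions}
\begin{assumption}\label{a1}
For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex, where $0<\mu\le1$. We set $\kappa=1/\mu$.
\end{assumption}
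\begin{assumption}\label{a2}
The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are $1$-Lipschitz, and $\|\nabla_yf\|\le1$.
\end{assumption}
\begin{assumption}\label{a3}
The function $h$ is proper, closed and convex, with domain $\X$. The initial point $x_0\in\X$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.
\end{assumption}
These are the usual assumptions \cite{gw,ji,huang} in normalized form. If the constants in Assumption \ref{a2} are at most $L$, divide $f$, $g$ and $h$ by $L$. The assumptions give $\|J\|\le\kappa$ and
\begin{equation}\label{eq:basic}
|f(x,y)-F(x)|\le\|y-y^*(x)\|\le\kappa\|G(x,y)\|,\qquad \|G(z+d)-G(z)-A(z)d\|\le\tfrac12\|d\|^2 .
\end{equation}

\begin{lemma}\label{lem:back}
A point $x$ is $(\ex,\ey)$-stationary if and only if $e_x+J(x)^Te_y\in\partial\Phi(x)$ for some $\|e_x\|\le\ex$ and $\|e_y\|\le\ey$. In that case
\begin{equation}\label{eq:forward}
\dist(0,\partial\Phi(x))\le\ex+\|J(x)\|\ey .
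\end{equation}
If moreover $h$ is the indicator of $\X$, then
\begin{equation}\label{eq:test}
\langle\nabla F(x),\delta\rangle\ge-\ex\|\delta\|-\ey\|J(x)\delta\|\qquad\mbox{whenever }x+\delta\in\X .
\end{equation}
\end{lemma}
\begin{proof}
The map $v\mapsto e_y=\nabla_yf-Hv$ is a bijection, and $\nabla_xf-B^Tv=\nabla F-J^Te_y$. This gives the equivalence and \eqref{eq:forward}. For an indicator, $\langle\zeta,\delta\rangle\le0$ for all $\zeta\in\partial h(x)$, which gives \eqref{eq:test}.
\end{proof}
The inclusion in Lemma \ref{lem:back} says that $x$ is exactly stationary when $f$ is replaced by $f-\langle e,\cdot\rangle$.

\section{Bilevel Optimization via the Response Distance}
\subsection{BiO-ReD Algorithm}
Fix $\theta=\ey/\ex\in[\mu,1]$ and define the norm
\[
|d|^2=\theta^{-2}\|d_x\|^2+\|d_y\|^2\ \ge\ \|d\|^2 .
\]
At the iterate $z_t$, write $A_t=[B_t,H_t]=A(z_t)$ and $J_t=-H_t^{-1}B_t$. Let $w$ be an estimate of $\nabla f(z_t)$. The ideal update is the Bregman step
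\begin{equation}\label{eq:breg}
\arg\min_x\Big\{\langle w_x+J_t^Tw_y,x\rangle+h(x)+\frac1\gamma D_{\psi_t}(x,x_t)\Big\},\qquad \psi_t(x)=\frac12\|x\|^2+\frac{\theta^2}2\|J_tx\|^2,
\end{equation}
where $D_{\psi_t}(x,x_t)=\psi_t(x-x_t)$ and $\gamma=\theta^2/\kappa$. A factor $\kappa^2$ in $L_F$ comes from directions in which $y^*$ moves $\kappa$ times faster than $x$. The distance $D_{\psi_t}$ shortens the step in those directions only. For $\theta=1$ this permits $\gamma=\kappa^{-1}$ in place of $\kappa^{-3}$.

Problem \eqref{eq:breg} is the same as minimizing $\langle w,d\rangle+h(x_t+d_x)+\frac\kappa2|d|^2$ subject to $A_td=0$. For a multiplier $v$, define
\begin{equation}\label{eq:dv}
d_t(v)=\arg\min_d\Big\{\langle w-A_t^Tv,d\rangle+h(x_t+d_x)+\frac\kappa2|d|^2\Big\}.
\end{equation}
Computing $d_t(v)$ takes one product with $A_t^T$ and one Euclidean proximal step. Algorithm \ref{alg:1} moves a fixed distance along a nearly tangent $d_t(v)$ and corrects $y$ by one inexact Newton step. The steps are short enough for one outer gradient to serve $\lceil\kappa\rceil$ of them.

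\begin{algorithm}[t]
\caption{BiO-ReD Algorithm}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta=\ey/\ex$, step length $s=\ey/(40\kappa)$, period $q=\lceil\kappa\rceil$;
\STATE \textbf{Initialize:} $z_0=(x_0,y_0)$ with $\|G(z_0)\|\le s^2$;
\FOR{$t=0,1,\dots$}
\STATE If $q$ divides $t$, set $w=\nabla f(z_t)$; otherwise keep $w$;
\STATE Find $v$ such that $d=d_t(v)$ satisfies $\|A_td\|\le s^2/2$;
\STATE If $|d|\le8s$, \textbf{return} $\hat x=x_t+d_x$;
\STATE Set $\tilde z=z_t+sd/|d|$, and find $n$ with $\|H(\tilde z)n+G(\tilde z)\|\le s^2/2$;
\STATE Update $z_{t+1}=\tilde z+(0,n)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computing the Bregman Step}\label{sec:dual}
Let $\Gamma_t(v)$ be the negative of the optimal value in \eqref{eq:dv}. It is convex and $\nabla\Gamma_t(v)=A_td_t(v)$, so line 5 asks for a small gradient of $\Gamma_t$. Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil\theta^{-1/2}\rceil$. Define a polynomial $p$ of degree $k-1$ by
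\begin{equation}\label{eq:cheb}
(\lambda+\theta)\,p(\lambda)=1-\frac{T_k(1-2\lambda)}{T_k(1+2\theta)} ;
\end{equation}
the right side vanishes at $\lambda=-\theta$. We carry out line 5 by running Nesterov's method on $u\mapsto\Gamma_t(p(H_t)u)$ from $u=0$. We carry out line 7 by running it on the quadratic with gradient $H(\tilde z)n+G(\tilde z)$. The matrix $J_t$ is never formed or applied.

\section{Convergence Analysis}
This section states the upper bounds and then the lower bounds. The theorems are proved in the Appendix.

\subsection{Convergence Analysis of BiO-ReD Algorithm}
\begin{theorem}\label{th:up}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\ex/\kappa\le\ey\le\ex$ and $\ey^2\le\min\{1,\Delta\}$. Put $\Lambda=\log(2\kappa(1+\Delta)/\ey)$. Algorithm \ref{alg:1} returns an $(\ex,\ey)$-stationary point within $1600\kappa\Delta\ey^{-2}+1$ iterations, with
\[
Gc(f)=O\Big(\frac{\Delta}{\ey^2}\Big),\quad Gc(g)=O\Big(\frac{\kappa\Delta}{\ey^2}\Big),\quad JV=O\Big(\frac{\kappa^2\Delta\Lambda}{\ex\ey}\Big),\quad HV=O\Big(\frac{\kappa^2\Delta\Lambda}{\ex^{1/2}\ey^{3/2}}\Big).
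\]
The number of proximal steps obeys the bound for $JV$.
\end{theorem}
Finding $y_0$ takes a single inner solve, which adds $\tilde O(\sqrt\kappa)$ gradients of $g$.

\begin{remark}
For $(\ex,\ey)=(\epsilon,\epsilon/\kappa)$, inequality \eqref{eq:forward} gives $\dist(0,\partial\Phi(\hat x))\le2\epsilon$. The first three counts become $O(\kappa^2\epsilon^{-2})$, $O(\kappa^3\epsilon^{-2})$ and $\tilde O(\kappa^3\epsilon^{-2})$. These are the counts reported in \cite{huang}, now under an unscaled criterion. The fourth is $\tilde O(\kappa^{7/2}\epsilon^{-2})$, and Theorem \ref{th:low} shows that under this criterion it cannot also be brought to $\tilde O(\kappa^3\epsilon^{-2})$.
\end{remark}

The outer cost stays free of $\kappa$ when $f$ is sampled.
\begin{theorem}\label{th:sto}
In the setting of Theorem \ref{th:up}, suppose $\nabla f$ is available through unbiased samples $\nabla f(\cdot;\xi)$ that are $1$-Lipschitz and satisfy $\|\nabla f(z;\xi)-\nabla f(z)\|\le\sigma$, where $\sigma\ge\ey$. Let $0<\pi\le1/2$. With a SPIDER estimator \cite{spider} in line 4, the conclusions of Theorem \ref{th:up} hold with probability at least $1-\pi$, where $Gc(f)$ is replaced by the sample count
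\[
O\Big(\Big(\frac{\sigma^2}{\ey^2}+\frac{\sigma\Delta}{\ey^3}\Big)\log\frac{\Delta}{\pi\ey^2}\Big).
\]
\end{theorem}

\subsection{Optimality of BiO-ReD Algorithm}
\begin{definition}
An algorithm is \emph{zero-respecting} if every vector that it submits to an oracle or outputs is supported on coordinates that were nonzero in earlier answers. It is \emph{dimension-free} if its total number of calls, including function values and proximal steps, is bounded by some function of $(\kappa,\Delta,\ex,\ey)$.
\end{definition}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $\Delta\le1$, $\kappa\ge1/(c\Delta)$ and $\ex/\kappa\le\ey\le\ex\le c\kappa^{-2}$. Consider an algorithm that is either zero-respecting, or deterministic and dimension-free. Suppose it finds an $(\ex,\ey)$-stationary point whenever Assumptions \ref{a1}--\ref{a3} hold, $x_0=0$, and $h$ is the indicator of a compact convex set. Then its worst-case counts satisfy
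\[
Gc(f)\ge\frac{c\Delta}{\ey^2},\qquad JV\ge\frac{c\kappa^2\Delta}{\ex\ey},\qquad Gc(g)+JV+HV\ge\frac{c\kappa^2\Delta}{\ex^{1/2}\ey^{3/2}} .
\]
The second bound still holds if exact hypergradients $\nabla F$ are available and are counted in $JV$. On the hard instances, every $(\ex,\ey)$-stationary point is exactly stationary.
\end{theorem}

\begin{remark}
Take $\ex=\ey=\epsilon$. Mirror descent on $F$ with any diagonal quadratic mirror function is zero-respecting on our hard instance, whose constraint is a box. This covers the Euclidean choice and the adaptive choice in the experiments of \cite{huang}. These methods need $\Omega(\kappa^2\Delta\epsilon^{-2})$ iterations even with exact hypergradients, while BiO-ReD needs $O(\kappa\Delta\epsilon^{-2})$.
\end{remark}

We now return to the hypergradient criterion. For $1\le S\le\kappa$, say that a problem has \emph{$S$-conditioned solutions} at accuracy $\epsilon$ if every $(\epsilon,\epsilon/S)$-stationary point satisfies $\dist(0,\partial\Phi)\le2\epsilon$. By \eqref{eq:forward}, every problem has this property with $S=\kappa$. It also holds whenever $\|J\|\le S$ at those points, however large $J$ is elsewhere.

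\begin{corollary}
Let $\Delta\le1$, $\kappa\ge1/(c\Delta)$ and $2\epsilon\le c\kappa^{-2}$. On problems with $S$-conditioned solutions, the complexity of reaching $\dist(0,\partial\Phi(x))\le2\epsilon$ with a deterministic dimension-free algorithm is $\tilde\Theta(\kappa^2S^{3/2}\Delta\epsilon^{-2})$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem \ref{th:up} with $(\epsilon,\epsilon/S)$. For the lower bound, apply Theorem \ref{th:low} with $(2\epsilon,2\epsilon/S)$. Its instances have $S$-conditioned solutions by its last assertion, and any point with $\dist(0,\partial\Phi)\le2\epsilon$ is $(2\epsilon,2\epsilon/S)$-stationary.
\end{proof}

\section{Conclusions}
A Bregman distance built from the inner response reduces the condition-number dependence of bilevel optimization. It finds KKT points in $\tilde O(\kappa^2\epsilon^{-2})$ calls, and it is optimal up to a logarithm for every criterion between the KKT residual and the hypergradient norm. We have not determined the corresponding trade-off for noisy inner oracles.

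\appendix
\section{Detailed Convergence Analysis}
We first prove four lemmas about one iteration. Note that $\kappa s\le1/40$.

\begin{lemma}\label{lem:inv}
Whatever $w$ is used, the iterates satisfy $x_t\in\X$, $\|G(z_t)\|\le s^2$, $\|G(\tilde z)\|\le2s^2$ and $\|z_{t+1}-z_t\|\le2s$.
\end{lemma}
\begin{proof}
We use induction. The point $x_{t+1}$ is a convex combination of $x_t$ and $x_t+d_x$, so it lies in $\X$. Since $\|\tilde z-z_t\|\le s$ and $s/|d|<1$, inequality \eqref{eq:basic} gives $\|G(\tilde z)\|\le s^2+s^2/2+s^2/2$. Hence $\|n\|\le\frac52\kappa s^2\le s$, and $\|G(z_{t+1})\|\le s^2/2+\|n\|^2/2\le s^2$.
\end{proof}

To cover Theorem \ref{th:sto} as well, we assume from now on only that $\|w-\nabla f(z_t)\|\le\kappa s$ whenever $w$ is refreshed. Since $q-1\le\kappa$, Lemma \ref{lem:inv} gives at every iteration
\begin{equation}\label{eq:w}
\|w-\nabla f(z_t)\|\le3\kappa s,\qquad \|w_y\|\le1.1 .
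\end{equation}
The optimality condition of \eqref{eq:dv} provides $\zeta\in\partial h(x_t+d_x)$ with
\begin{equation}\label{eq:opt}
w-A_t^Tv+(\zeta,0)=-\kappa(\theta^{-2}d_x,\ d_y).
\end{equation}
Its second block reads $H_tv=w_y+\kappa d_y$, so
\begin{equation}\label{eq:v}
\|v\|\le\kappa(1.1+\kappa|d|).
\end{equation}

\begin{lemma}\label{lem:desc}
Let $v$ be any vector accepted in line 5. If $|d|>8s$, then
\[
\Phi(x_{t+1})\le\Phi(x_t)-\kappa s|d|+7\kappa s^2\le\Phi(x_t)-\kappa s^2 .
\]
\end{lemma}
\begin{proof}
Let $\alpha=s/|d|<1/8$. Convexity gives
\[
h(x_{t+1})-h(x_t)\le\alpha\big(h(x_t+d_x)-h(x_t)\big)\le\alpha\langle\zeta,d_x\rangle .
\]
By \eqref{eq:v}, $\alpha\|v\|\le\kappa(1.1\alpha+\kappa s)\le\kappa$. Taking the inner product of \eqref{eq:opt} with $\alpha d$, we obtain
\[
\alpha\langle w,d\rangle+h(x_{t+1})-h(x_t)\le\alpha\langle v,A_td\rangle-\kappa s|d|\le\tfrac12\kappa s^2-\kappa s|d| .
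\]
Smoothness of $f$ and \eqref{eq:w} give $f(\tilde z)-f(z_t)\le\alpha\langle w,d\rangle+3\kappa s^2+\frac12s^2$. By \eqref{eq:basic} and Lemma \ref{lem:inv}, we have $F(x_{t+1})\le f(\tilde z)+2\kappa s^2$ and $f(z_t)\le F(x_t)+\kappa s^2$. Adding these four inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:stop}
If $|d|\le8s$, then $\hat x=x_t+d_x$ is $(\ex,\ey)$-stationary.
\end{lemma}
\begin{proof}
Let $\hat z=(\hat x,y^*(\hat x))$. By \eqref{eq:basic}, $\|G(z_t+d)\|\le s^2+s^2/2+32s^2\le34s^2$. Hence $\|\hat z-z_t\|\le8s+34\kappa s^2\le9s$. Also $\|v\|\le1.3\kappa$ by \eqref{eq:v}. Therefore \eqref{eq:w} and \eqref{eq:opt} give
\[
\nabla f(\hat z)-A(\hat z)^Tv+(\zeta,0)=-\kappa(\theta^{-2}d_x,d_y)+e,\qquad\|e\|\le3\kappa s+9s+11.7\kappa s\le24\kappa s .
\]
We have $\|d_x\|\le8\theta s$ and $\|d_y\|\le8s$. So the two blocks of the left side have norms at most $32\kappa s/\theta\le\ex$ and $32\kappa s\le\ey$.
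\end{proof}

We use the following guarantee \cite[Section 2.2]{nesterov}. On an $\ell$-smooth, $m$-strongly convex function with minimizer $u^*$, the $i$-th iterate of Nesterov's method has optimality gap at most $\ell\|u_0-u^*\|^2(1-\sqrt{m/\ell})^i$. The squared gradient norm is at most $2\ell$ times this gap.

\begin{lemma}\label{lem:cost}
Lines 5 and 7 take one evaluation of $G$, $O(\kappa\theta\Lambda)$ Jacobian-vector products and proximal steps, and $O(\kappa\sqrt\theta\,\Lambda)$ Hessian-vector products.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $|T_k(1-2\lambda)|\le1$. Since $T_k$ is convex on $[1,\infty)$ and $T_k'(1)=k^2$, we also have $T_k(1+2\theta)\ge1+2\theta k^2\ge3$. Thus \eqref{eq:cheb} gives $\frac12\le(\lambda+\theta)p(\lambda)\le\frac32$ on $[0,1]$. For $P=p(H_t)$ it follows that
\[
\|P\|\le\frac3{2\theta},\qquad\|P^{-1}\|\le4,\qquad\frac1{4\kappa\theta}I\preceq\frac{\mu}{2(\mu+\theta)}I\preceq H_tP\preceq\frac32I .
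\]
Minimizing over the two blocks of \eqref{eq:dv} separately gives
\[
\Gamma_t(v)=\Gamma^x(B_t^Tv)+\frac1{2\kappa}\|H_tv-w_y\|^2 .
\]
Here $\Gamma^x$ is the conjugate of a $\kappa\theta^{-2}$-strongly convex function, so it is convex and $\theta^2/\kappa$-smooth. Hence $u\mapsto\Gamma_t(Pu)$ is $\frac9{2\kappa}$-smooth and $\frac1\kappa(4\kappa\theta)^{-2}$-strongly convex. Its condition number is at most $72(\kappa\theta)^2$.

The minimizer $v^*$ of $\Gamma_t$ satisfies $A_td_t(v^*)=0$, so it would be accepted in line 5. Apply Lemma \ref{lem:desc} to $v^*$ and use $\Phi(x_t)-\inf\Phi\le\Delta$. This gives $|d_t(v^*)|\le8s+\Delta/(\kappa s)$. By \eqref{eq:v}, $\|P^{-1}v^*\|$ is then bounded by a polynomial in $\kappa$, $\Delta$ and $1/\ey$. After $O(\kappa\theta\Lambda)$ iterations we therefore have $\|P\nabla\Gamma_t(Pu)\|\le s^2/8$, and $v=Pu$ is accepted. Each iteration takes $O(k)=O(\theta^{-1/2})$ products with $H_t$, and $O(1)$ Jacobian-vector products and proximal steps.

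Line 7 reduces a residual of norm at most $2s^2$ to $s^2/2$, for a quadratic with condition number at most $\kappa$. This takes $O(\sqrt\kappa\log(2\kappa))$ products, and $\sqrt\kappa\le\kappa\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
By Lemma \ref{lem:desc}, at most $\Delta/(\kappa s^2)=1600\kappa\Delta\ey^{-2}$ iterations fail to return. By Lemma \ref{lem:stop}, the output is $(\ex,\ey)$-stationary. The gradient of $f$ is evaluated once in $q\ge\kappa$ iterations. Lemma \ref{lem:cost} with $\theta=\ey/\ex$ gives the other counts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sto}]
Within the iteration limit of Theorem \ref{th:up} there are $R=O(\Delta\ey^{-2})$ refreshes. By Lemma \ref{lem:inv}, consecutive refresh points are at most $2sq\le\ey/10$ apart. Let $E=\lceil\sigma/\ey\rceil$ and $b=\lceil6400\log(2R/\pi)\rceil$. At the first refresh and at every $E$-th one after it, let $w$ be the mean of $E^2b$ fresh samples. At the others, add to $w$ the mean of $Eb$ fresh sample differences between the current and previous refresh points.

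The error at a refresh is a sum of martingale differences. Their squared norm bounds add up to at most
\[
V=\frac{\sigma^2}{E^2b}+E\,\frac{(\ey/5)^2}{Eb}\le\frac{2\ey^2}b .
\]
In a Hilbert space, such a sum exceeds $a$ in norm with probability at most $2e^{-a^2/(2V)}$ \cite[Theorem 3.5]{pinelis}. For $a=\kappa s=\ey/40$ this is at most $\pi/R$. So with probability at least $1-\pi$ all refreshes have the accuracy assumed in \eqref{eq:w}, and the preceding proof applies. The number of samples is $O(E^2b+REb)$.
\end{proof}

\section{Detailed Analysis of the Lower Bound}
Notation in this section is local, and $C,C_0,C_1,C_2$ denote absolute constants. Put $\eta=10^{-3}$. A small absolute constant $\beta\le1$ is fixed below. The construction has real parameters $0<\nu\le\beta$, $\nu\le\theta\le1$ and $0<r\le\nu^2$, and an integer parameter $1\le M\le1/\nu$. Set
\[
T=\lfloor r^{-2}\rfloor,\qquad N=\lceil\theta/\nu\rceil,\qquad m=1+\lfloor\eta\theta^{-1/2}\rfloor .
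\]
In the end $\nu$ will be of order $\mu$ and $r$ of order $\ey$. The instance has $M$ stages, each consisting of $T$ delay lines. Crossing one delay line requires crossing $N$ inner paths of length $m$.

\subsection{Delay Lines}
Let $\mathcal L$ be the Laplacian of the path with $3m-2$ vertices. Let $b$ and $b'$ be $m^{-1/2}$ times the indicators of its first and last $m$ vertices. A delay line has outer \emph{nodes} $X\in\R^{3N}$, inner \emph{links} $Y_1,\dots,Y_{3N-1}\in\R^{3m-2}$, and two inner \emph{readouts} $p,q\in\R$. Define
\[
\inn(X)=N^{-1/2}\sum_{k\le N}X_k,\qquad\out(X)=N^{-1/2}\sum_{k>2N}X_k,
\]
\[
Q=\sum_{k=1}^{3N-1}\Big[\frac12\|Y_k\|^2+\frac1{2\nu}Y_k^T\mathcal LY_k-\frac\theta\nu\langle Y_k,X_kb-X_{k+1}b'\rangle\Big]+\frac{p^2+q^2}2-p\inn(X)-q\out(X).
\]
For fixed $X$, the minimizer of $Q$ is $p=\inn(X)$, $q=\out(X)$ and $Y=WX$, where
\[
(WX)_k=\theta(\nu I+\mathcal L)^{-1}(X_kb-X_{k+1}b').
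\]
The nodes will lie in $[0,r/\sqrt N]^{3N}$. The top corner $\bar X$ of this box has $\inn(\bar X)=\out(\bar X)=r$ and $\|\bar X\|=\sqrt3\,r$.

\begin{lemma}\label{lem:line}
We have $\|W\|\le2/\nu$ and $\|W\bar X\|\le\eta r$. For every $X$, $|\out(X)-\inn(X)|\le5\|WX\|$.
\end{lemma}
\begin{proof}
The first claim follows from $\|(WX)_k\|\le\frac\theta\nu(|X_k|+|X_{k+1}|)$.

If $m=1$, then $b=b'$ and $W\bar X=0$. If $m\ge2$, then $b-b'$ has norm $\sqrt2$ and is orthogonal to the all-ones vector $\mathbf 1$. The smallest nonzero eigenvalue of $\mathcal L$ is
\[
4\sin^2\frac\pi{2(3m-2)}\ge\frac4{(3m-2)^2}\ge\frac1{4(m-1)^2}\ge\frac\theta{4\eta^2}.
\]
Thus $\|W\bar X\|\le4\sqrt6\,\eta^2r\le\eta r$.

Finally, $\langle\mathbf 1,(WX)_k\rangle=\frac\theta\nu\sqrt m\,(X_k-X_{k+1})$. Since $\|\mathbf 1\|\le\sqrt{3m}$ and $N\le2\theta/\nu$, we get $|X_k-X_{k+1}|\le2\sqrt3N^{-1}\|(WX)_k\|$. By Cauchy--Schwarz, $|X_{k+2N}-X_k|\le2\sqrt6N^{-1/2}\|WX\|$. Sum over $k\le N$ and divide by $\sqrt N$.
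\end{proof}

\subsection{The Hard Instance}
Stage $j\in\{1,\dots,M\}$ has the following variables. We omit the index $j$ when it is clear.
\begin{itemize}
\item $T$ delay lines $(X^i,Y^i,p_i,q_i)$, with quadratics $Q_i$. We write $\mathbf Y_j$ for all links of stage $j$, and $\mathbf Y$ for the links of all stages.
\item An outer \emph{relay} $\rho\in[0,1]$, with an inner copy $p_{T+1}$.
\item An inner \emph{amplifier} $a_j\in\R$ and an outer \emph{switch} $u_j\in[0,1]$. We fix the constant $u_0=1$.
\end{itemize}
These are scaled variables. The actual vector $y$ is $\nu$ times the list of inner variables. The actual vector $x$ consists of $\nu\theta$ times the nodes and relays, together with the unscaled switches. The stated ranges define a box $\X$ that contains $0$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,20]$ and to $0$ on $[21,\infty)$. Put $\tau(t)=t\chi(t^2)$ and $\varsigma(t)=\frac12\int_0^t\chi$. For stage $j$ define
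\begin{align*}
\phi_j&=-u_{j-1}p_1-\sum_{i=1}^Tq_ip_{i+1}-p_{T+1}u_j,\\
\Theta_j&=\chi\big(\|p\|^2+\|q\|^2+u_{j-1}^2+u_j^2\big)\,\phi_j+\varsigma(\|\mathbf Y_j\|^2),\\
R_j&=-\beta\tau(a_j)\Theta_j+\tfrac12\beta^2\Theta_j^2 .
\end{align*}
The quadratic form $\phi_j$ has Hessian norm at most $2$, and the cutoffs are radial. So $\Theta_j$ and its first three derivatives are bounded by an absolute constant. Fix $\beta$ so that $\beta|\Theta_j|\le1$ and $\|\nabla^2R_j\|\le1/2$ everywhere.

To keep $\nabla_yf$ bounded, we let $f$ see only a weighted average of the amplifiers. Fix a smooth nondecreasing $\omega$ equal to $0$ on $(-\infty,1/2]$ and to $\pi/2$ on $[1,\infty)$. Let
\[
\Psi_j(u)=\cos^2\omega(u_j)\prod_{1\le i<j}\sin^2\omega(u_i).
\]
The sum $\sum_j\Psi_j=1-\prod_i\sin^2\omega(u_i)$ lies in $[0,1]$ and is nonincreasing in each switch. The instance is
\begin{align*}
g&=\nu^3\sum_{j=1}^M\Big[\sum_{i=1}^TQ_i+\frac12p_{T+1}^2-p_{T+1}\rho+\frac12a_j^2+R_j\Big],\\
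f&=\sum_{j=1}^M\Psi_j(u)\big[\tau(\nu a_j)+\varsigma(\nu^3\|\mathbf Y\|^2)\big]-K\nu\sum_{j=1}^M\max\{u_j,0\}^2,
\end{align*}
where $K=C_1+1$ and $C_1$ comes from the next lemma.

\begin{lemma}\label{lem:gate}
Along any line of unit speed, $\sum_j|\dot\Psi_j|\le C_1$ and $\sum_j|\ddot\Psi_j|\le C_1$, with $C_1$ independent of $M$.
\end{lemma}
\begin{proof}
Write $\omega_i=\omega(u_i)$ and consider the unit vector $\Xi=\bigotimes_i(\cos\omega_i,\sin\omega_i)$. Then $\Psi_j$ is the sum of the squared entries of $\Xi$ whose first cosine factor is in position $j$. These sets of entries are disjoint. Hence
\[
\sum_j|\dot\Psi_j|\le2\|\dot\Xi\|,\qquad\sum_j|\ddot\Psi_j|\le2\|\ddot\Xi\|+2\|\dot\Xi\|^2 .
\]
Let $\Xi^S$ be $\Xi$ with the factors in $S$ rotated by a right angle. These vectors are orthonormal, and
\[
\dot\Xi=\sum_i\dot\omega_i\Xi^{\{i\}},\qquad\ddot\Xi=\sum_i\ddot\omega_i\Xi^{\{i\}}-\sum_i\dot\omega_i^2\,\Xi+2\sum_{i<k}\dot\omega_i\dot\omega_k\Xi^{\{i,k\}} .
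\]
Since $|\dot\omega_i|\le C|\dot u_i|$ and $|\ddot\omega_i|\le C\dot u_i^2$, both norms are bounded by an absolute constant.
\end{proof}

\begin{lemma}\label{lem:reg}
In the actual variables, $g(x,\cdot)$ is $\nu/2$-strongly convex. There is $C_0\ge1$ such that $\nabla f$, $\nabla g$ and $\nabla^2g$ are $C_0$-Lipschitz, $\|\nabla_yf\|\le C_0$, and $F(0)-\min_\X F\le C_0M\nu$. For every $x$, the inner solution is
\begin{equation}\label{eq:sol}
Y^i=WX^i,\quad p_i=\inn(X^i),\quad q_i=\out(X^i),\quad p_{T+1}=\rho,\quad a_j=\beta\Theta_j .
\end{equation}
For $x\in\X$ we have $\Theta_j=\phi_j+\varsigma(\|\mathbf Y_j\|^2)$ at this solution, and
\begin{equation}\label{eq:F}
\frac{F}\nu=\sum_j\Psi_j(u)\Big[\beta\Theta_j+\frac{\nu^2}2\|\mathbf Y\|^2\Big]-K\sum_ju_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
In the actual variables, the quadratic part of $g$ has inner Hessian $\nu I$ plus a direct sum of path Laplacians and zero blocks. Its couplings between $x$ and $y$ are operators of norm at most $2$, with coefficient $1$ for links and $\nu/\theta\le1$ for readouts and relays. So its full Hessian is bounded by an absolute constant.

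The term $\nu^3R_j$ has Hessian norm at most $\nu/2$ and third derivative at most $C$ in the actual variables. Each inner variable occurs in one $R_j$, and each switch in at most two. This proves the claims about $g$.

Each bracket in $f$ is a bounded function of $y$ with bounded first and second derivatives. Lemma \ref{lem:gate} and $\sum_j\Psi_j\le1$ then give the claims about $\nabla f$ and $\nabla_yf$.

For $|a_j|\le4$ we have $\frac12a_j^2+R_j=\frac12(a_j-\beta\Theta_j)^2$. Since $\beta|\Theta_j|\le1$,the point \eqref{eq:sol} is critical for $g(x,\cdot)$, so it is the minimizer. On $\X$, the argument of $\chi$ in $\Theta_j$ is at most $2Tr^2+3\le5$. Lemma \ref{lem:line} gives $\|\mathbf Y_j\|^2\le12/\nu^2$, so $\nu^3\|\mathbf Y\|^2\le12M\nu\le12$. This proves \eqref{eq:F}. Finally, $F(0)=0$ and $F\ge-\nu(1+KM)$ on $\X$.
\end{proof}

\subsection{Stationary Points of the Hard Instance}
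\begin{lemma}\label{lem:stat}
There is an absolute constant $0<c_0<1/2$ with the following property. If $\epsilon\le c_0\nu^2$ and $\theta\epsilon\le c_0r$, then every $(\epsilon,\theta\epsilon)$-stationary point has $u_1=\dots=u_M=1$ and is exactly stationary.
\end{lemma}
\begin{proof}
We apply \eqref{eq:test} to two kinds of feasible direction. First, move the nodes and the relay of one stage by a scaled vector $\delta$. Let $W\delta$ denote the resulting change of its links. The actual displacement has norm $\nu\theta\|\delta\|$. By \eqref{eq:sol}, its image under $J$ has norm at most $C\nu(\|\delta\|+\|W\delta\|)$. Hence
\begin{equation}\label{eq:t1}
\nu^{-1}DF[\delta]\ge-C_2\theta\epsilon\,(\|\delta\|+\|W\delta\|)\ge-\beta\eta r\,(\|\delta\|+\|W\delta\|).
\end{equation}
Second, increase a switch $u_j<1$. Among inner variables only $a_j$ and $a_{j+1}$ respond, at actual speed at most $C\nu$. Hence
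\begin{equation}\label{eq:t2}
\nu^{-1}\partial_{u_j}F\ge-C_2\epsilon/\nu\ge-\beta\eta .
\end{equation}
In both displays we have chosen $c_0\le\beta\eta/C_2$.

Suppose some switch is below $1$, and let $u_j$ be the first one. On $\X$, all readouts, relays and switches are nonnegative. So each $\phi_i$ is nonincreasing in each of its arguments.

\emph{Step 1: $u_j\le1/2$, and the relay of stage $j$ is below $1$.}
Differentiate \eqref{eq:F} in $u_j$. The term with $\|\mathbf Y\|^2$ contributes a nonpositive amount, because $\sum_i\Psi_i$ is nonincreasing. Lemma \ref{lem:gate} and $\beta|\Theta_i|\le1$ therefore give
\[
\nu^{-1}\partial_{u_j}F\le C_1\mathbf 1[u_j>1/2]-\beta\Psi_j\rho-2Ku_j .
\]
If $u_j>1/2$, the right side is at most $-1$, which contradicts \eqref{eq:t2}. So $u_j\le1/2$. Then $\Psi_j=1$ and all other $\Psi_i$ vanish, and \eqref{eq:t2} gives $\rho\le\eta<1$.

For the directions in \eqref{eq:t1} that lie in stage $j$, we now have
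\begin{equation}\label{eq:DF}
\nu^{-1}DF[\delta]=\beta D\phi_j[\delta]+\lambda\langle\mathbf Y_j,W\delta\rangle,\qquad\lambda=\beta\chi(\|\mathbf Y_j\|^2)+\nu^2 .
\end{equation}

\emph{Step 2: $\|\mathbf Y_j\|^2\le20$.}
Suppose not. Take $\delta^i=\bar X-X^i\ge0$ on all $T$ lines, so that $D\phi_j[\delta]\le0$ and $\|\delta\|\le\sqrt3$. By Lemma \ref{lem:line}, $\|W\delta+\mathbf Y_j\|\le\eta r\sqrt T\le1$. Consequently
\[
\langle\mathbf Y_j,W\delta\rangle\le-\tfrac12\|\mathbf Y_j\|^2,\qquad\|\delta\|+\|W\delta\|\le2\|\mathbf Y_j\| .
\]
Now \eqref{eq:t1} and \eqref{eq:DF} give $\nu^2\|\mathbf Y_j\|\le4\beta\eta r$. This is impossible, since $r\le\nu^2$. It follows that $\beta\le\lambda\le2\beta$.

\emph{Step 3: $q_i\ge r/2$ for all $i\le T$.}
We use induction, starting from $q_0:=u_{j-1}=1$. Take $\delta=\bar X-X^i\ge0$ on line $i$ only, and put $Z=\|W\delta\|$. Then $\|\delta\|\le2r$, and
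\[
D\phi_j[\delta]\le-q_{i-1}\inn(\delta)\le-\tfrac r2\inn(\delta),\qquad\langle Y^i,W\delta\rangle=\langle W\bar X-W\delta,W\delta\rangle\le\eta rZ-Z^2 .
\]
Insert these bounds into \eqref{eq:t1} and \eqref{eq:DF}, and divide by $\beta$. We get
\[
\tfrac r2\inn(\delta)+Z^2\le3\eta rZ+2\eta r^2\le\tfrac12Z^2+3\eta r^2 .
\]
Since $\inn(\delta)\ge0$, this gives $\inn(\delta)\le6\eta r$ and $Z\le\sqrt{6\eta}\,r$. By Lemma \ref{lem:line},
\[
r-q_i=\out(\delta)\le\big(6\eta+5\sqrt{6\eta}\big)r<r/2 .
\]

\emph{Step 4: the contradiction.}
By Step 1 we may increase the relay. In that direction $W\delta=0$, and the derivative \eqref{eq:DF} per unit length is $-\beta(q_T+u_j)\le-\beta r/2$. This contradicts \eqref{eq:t1}.

Hence all switches equal $1$. At such a point every $\Psi_j$ vanishes together with its gradient. So $\nabla F$ equals $-2K\nu$ on the switches and $0$ elsewhere, and the point is exactly stationary.
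\end{proof}

\subsection{Proof of Theorem \ref{th:low}}
\paragraph{Parameters.}
Set
\[
\nu=2C_0\mu,\qquad\theta=\max\{\ey/\ex,\nu\},\qquad\epsilon=C_0\ex,\qquad r=\theta\epsilon/c_0,\qquad M=\lfloor\Delta/\nu\rfloor .
\]
If $c$ is small enough, then $\nu\le\beta\Delta$ and $\epsilon\le c_0\nu^2$, so all conditions of the construction hold. Also $\ey\le\theta\ex\le2C_0\ey$.

By Lemma \ref{lem:reg}, the pair $(f/C_0,g/C_0)$ with the indicator of $\X$ satisfies Assumptions \ref{a1}--\ref{a3}. By Lemma \ref{lem:back}, its $(\ex,\ey)$-stationary points are $(\epsilon,\theta\epsilon)$-stationary for $(f,g)$. By Lemma \ref{lem:stat}, they have $u_M=1$ and are exactly stationary.

\paragraph{Inner oracles, for zero-respecting algorithms.}
Give the algorithm all amplifier coordinates for free. Form a graph on the other coordinates and a source vertex $u_0$. Join two distinct vertices if they are multiplied together in some $Q_i$, in $p_{T+1}\rho$, or in some $\phi_j$. Call a coordinate \emph{discovered} once it has been nonzero in an answer, and regard the source as discovered.

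At a point where a vertex coordinate is zero, the corresponding partial derivative of $f$ is zero. Projection onto $\X$ also preserves zeros. So neither oracle discovers a vertex.

The function $g$ depends on a vertex only through its square and its products with its neighbors. Its partial derivative therefore vanishes on the subspace where the vertex and its neighbors are zero, provided the source is not a neighbor. So do the derivatives of that partial derivative along this subspace. Thus a gradient, Jacobian-vector or Hessian-vector call to $g$ can discover only neighbors of discovered vertices.

Every path from the source to $u_M$ crosses each of the $MT$ delay lines. In each line it visits the nodes $N,\dots,2N+1$, and it needs at least $m+1$ edges to pass between consecutive ones. The distance from the source to $u_M$ is therefore at least $MTNm$. Hence
\[
Gc(g)+JV+HV\ge MTNm\ge\frac\Delta{2\nu}\cdot\frac1{2r^2}\cdot\frac\theta\nu\cdot\frac\eta{\sqrt\theta}=\Omega\Big(\frac{\kappa^2\Delta}{\ex^{1/2}\ey^{3/2}}\Big).
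\]

Define the \emph{depth} of a vertex as the least number of outer vertices on a path to it from the source. Calls counted in $Gc(g)$ or $HV$ return inner vectors, so they do not increase the largest discovered depth. A call counted in $JV$ increases it by at most one.

The same is true of a hypergradient call. Indeed, by \eqref{eq:sol}, the partial derivative of $F$ in an outer vertex vanishes if that vertex is zero and so is every outer vertex joined to it by a path with inner interior, where the source counts as a nonzero outer vertex. Since $u_M$ has depth at least $MTN$,
\[
JV\ge MTN=\Omega\Big(\frac{\kappa^2\Delta}{\ex\ey}\Big).
\]

\paragraph{Outer gradients, for zero-respecting algorithms.}
Keep $\theta$ and $r$, and let $T'=\lfloor\Delta/r^2\rfloor\ge1$. Consider a second instance on $\R^{T'}\times\R^{T'}$:
\[
\X=[0,\theta r]^{T'},\qquad g=\frac\mu2\|y\|^2-\frac\mu\theta\langle x,y\rangle,\qquad f=-\frac{\chi(\|y\|^2)}{C_0}\Big(ry_1+\sum_{i=2}^{T'}y_{i-1}y_i\Big).
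\]
We may take the absolute constant $C_0$ large enough for this $f$ to satisfy Assumption \ref{a2}. The function $g$ satisfies it because $\mu+\mu/\theta\le1$. We have $y^*(x)=x/\theta$, the cutoff equals $1$ on $y^*(\X)$, and the gap is at most $\Delta$.

If $i$ is the first index with $x_i<\theta r$, the derivative of $F$ along $\theta e_i$ is at most $-r/C_0$. The tolerance in \eqref{eq:test} for this direction is $\theta\ex+\ey\le2c_0r/C_0<r/C_0$. So the top corner is the only $(\ex,\ey)$-stationary point, and it is exactly stationary.

Calls to $g$ pass information only between $x_i$ and $y_i$. A gradient of $f$ discovers at most one new index. Hence $Gc(f)\ge T'=\Omega(\Delta\ey^{-2})$.

\paragraph{Deterministic dimension-free algorithms.}
We adapt the rotation argument of \cite{carmon}. Suppose the algorithm makes at most $\bar Q$ calls. Take either normalized instance and enlarge both dimensions by $2\bar Q+1$. For matrices $U,V$ with orthonormal columns, consider the problem with data
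\[
f(U^Tx,V^Ty),\qquad g(U^Tx,V^Ty)+\frac\mu2\|y-VV^Ty\|^2,\qquad U\X .
\]
It satisfies the same assumptions. Its response Jacobian is $VJU^T$, and its approximate or exact stationary points are the images under $U$ of those of the original instance. The projection onto $U\X$ is $U\mathcal P_\X(U^Tx)$, where $\mathcal P_\X$ is the projection onto $\X$.

We choose the columns as the algorithm runs, starting with arbitrary orthonormal columns for the amplifiers. Given a call, compute the coordinates of the submitted vectors along the columns chosen so far, and set all other coordinates to zero. Compute the answer of the original instance to this call. For each newly discovered coordinate, choose its column orthogonal to all earlier columns and to all vectors submitted so far. The chosen columns now determine the answer of the rotated instance.

At the end, choose the remaining columns orthogonal to all earlier columns, all submitted vectors and the output. A call submits at most two vectors in each space, so the dimensions suffice. All answers are then consistent with one fixed pair $(U,V)$.

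In the coordinates $U^Tx$ and $V^Ty$, this run is zero-respecting and makes the same number of calls of each kind. The three lower bounds therefore carry over. \qed

\end{document}
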